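# Credible intervals for divergence time under dependent-site evolutionary models: exact coverage without asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sequences of length $n$ have diverged for an unknown time $T$ under a context-dependent substitution model. Is a Bayesian credible interval for $T$ also a confidence interval? We show that it is, for every model in which each site interacts with a bounded number of others. The coverage of every posterior quantile is within $\epsilon$ of its nominal level at all true times in $[\tau,2\tau]$, apart from a bounded number of intervals of length $O(\sqrt{\tau/n})$. A small randomization removes these exceptions. We assume neither reversibility nor stationarity, the sequences need not be closely related, and their common ancestor may be unobserved. The usual route to such a result is the Bernstein–von Mises theorem. We prove that the posterior is indeed asymptotically Gaussian at short times, but that this is false in general. For a translation-invariant finite-range model with positive rates, local asymptotic normality fails on a whole interval of times, and the posterior is a comb that is nearly singular to every unimodal distribution.

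## 1 Introduction

Substitution rates depend on sequence context, through CpG mutability [6], protein structure [7] and other mechanisms. Under such dependent-site models the likelihood of the divergence time $T$ does not factor over sites, and considerable effort goes into approximating it [2, 3]. The product of that effort is usually a credible interval for $T$. When sites are independent and identically distributed, the Bernstein–von Mises theorem shows that the posterior is nearly Gaussian and that the interval has its nominal frequentist coverage. Under site dependence, the data are a single observation of an interacting particle system, and this theory does not apply.

Earlier work mostly locates the posterior. Mihaescu and Steel [4] bounded $T$ by a multiple of $\log n$ in the two-state symmetric model. Mathews and Schmidler [1] treated general dependent-site models. They showed that the posterior lies below a multiple of $\hat p\log n$ when this quantity is small, where $\hat p$ is the fraction of differing sites. Falconnet [5] obtained confidence intervals from moment estimators in the stationary Jukes–Cantor model with CpG influence, and in a larger solvable class subject to a monotonicity conjecture. Likelihood theory for hidden Markov chains [8] depends on their one-dimensional structure. General results of Kleijn [9] give coverage tending to one after credible sets are enlarged.

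We prove that the credible intervals themselves have asymptotically exact coverage, for arbitrary bounded contexts (Theorem 1). We also prove that this cannot be explained by asymptotic normality, because the posterior can split into many narrow peaks (Theorem 2). This does not happen when $T$ is below a model-dependent constant (Theorem 3).

Theorem 1 is related to two classical facts. Flat-prior intervals are exact in location families [10], and limits of local experiments, when they exist, are translation invariant at almost every parameter (Le Cam; see [11], and [12] for non-Gaussian posterior limits). Here no limit need exist, since the model and the ancestor may change arbitrarily with $n$. We use instead the fact that information about elapsed time can only decrease as the sequences evolve. The proof of Theorem 2 adapts unpredictable paths [15, 16] to surfaces. It combines them with the second moment method for planted paths [17] and with minimum-weight decoding as used for the toric code [18].

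Section 2 gives notation and Section 3 states the results. Sections 4 and 5 reduce Theorems 1 and 2 to three propositions. These propositions and Theorem 3 are proved in Section 6.

## 2 Notation

Let $\mathscr A$ be an alphabet of finite size $a\ge2$. Site $i$ of a sequence $\mathbf x\in\mathscr A^n$ changes to $b\ne x_i$ at a known rate $\gamma_i(b;\tilde x_i)$. Here $\tilde x_i$ lists the letters at $i$ and at the other sites in the *context* of $i$. One site changes at a time. We assume:

- **(A1)** Every rate is at most $\gamma_{\max}$, and $\sum_{b\neq x_i}\gamma_i(b;\tilde x_i)\ge\gamma_{\min}>0$.
- **(A2)** Each site has at most $k$ other sites in its context, and lies in the context of at most $k$ other sites.

The *context graph* joins each site to the sites in its context. It has degree at most $2k$ and is otherwise arbitrary. We write $\mathrm{Lip}(g)$ for the largest change in a function $g$ caused by changing one letter.

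The data $\mathbf z=(\mathbf x,\mathbf y)$ come from one of two designs.

- **(I)** The ancestor $\mathbf x$ is fixed and arbitrary, and $\mathbf y$ is its descendant after time $T$.
- **(II)** Both sequences evolve independently for time $T$ from an unobserved ancestor. Its law $\nu$ is known and satisfies $\mathrm{Var}_\nu(g)\le C_\nu n\,\mathrm{Lip}(g)^2$ for all $g$.

The condition on $\nu$ holds for independent letters, and for Markov chains with transition probabilities bounded below.

In both designs the pair $\mathbf z(t)$ is a Markov chain, whose generator we denote by $\mathbf Q$. Its law $p_t$ has the same support for all $t>0$. We write $\mathbb P_t$ and $\mathbb E_t$ when the data have law $p_t$, and put $\hat p=\mathrm d_{\mathrm H}(\mathbf x,\mathbf y)/n$.

The prior density $\eta_0$ is bounded, continuous and positive on $[0,\infty)$, as for an exponential prior. The posterior density is $\eta(t\mid\mathbf z)\propto p_t(\mathbf z)\eta_0(t)$, and $q_\alpha(\mathbf z)$ is its $\alpha$-quantile. Total variation distance takes values in $[0,1]$.

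Fix any horizon $\tau_*<\infty$. Unless stated otherwise, positive constants $c,C$ depend only on $a,k,\gamma_{\min},\gamma_{\max},C_\nu,\eta_0,\tau_*$.

## 3 Main Results

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that the following holds in either design, for all $n$ and all $0<\tau\le\tau_*$. There is a union $\mathcal E$ of at most $C_\epsilon$ intervals, each of length at most $C_\epsilon\sqrt{\tau/n}$, such that*
$$\sup_{0<\alpha<1}\big|\mathbb P_t\big(t\le q_\alpha(\mathbf z)\big)-\alpha\big|\le\epsilon\qquad\text{for all }t\in[\tau,2\tau]\setminus\mathcal E .$$

Thus $[q_{\alpha/2},q_{1-\alpha/2}]$ has coverage within $2\epsilon$ of $1-\alpha$. The exceptional times form a fraction $O((n\tau)^{-1/2})$ of $[\tau,2\tau]$. This fraction vanishes as soon as the expected number of substitutions grows, so the theorem covers both the closely related sequences of [1] and any fixed divergence time.

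**Corollary 1.** *Let $v_n\le1$ and $\sqrt n\,v_n\to\infty$. Draw $T'$ uniformly from $[0,v_n]$, and let $\mathbf z'$ be obtained by simulating the chain from $\mathbf z$ for a further time $T'$. Then*
$$\mathbb P_t\big(t\le q_\alpha(\mathbf z')-T'\big)\to\alpha,$$
*uniformly in $\alpha$ and in $t$ in compact subsets of $(0,\infty)$.*

*Proof.* Given $T'$, the pair $\mathbf z'$ has law $p_{t+T'}$. Apply Theorem 1 to finitely many intervals $[\tau,2\tau]$ covering the range of $t+T'$. The probability that $t+T'$ is exceptional is $O(1/(\sqrt n\,v_n))$. ∎

Let $\mathcal U$ be the class of all unimodal distributions on $\mathbb R$.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there are a finite alphabet, a translation-invariant nearest-neighbour substitution rule on $\mathbb Z^8$ with all rates positive, and eight-dimensional tori with $n\to\infty$ sites, such that the following hold in design (I) with a constant ancestor.*

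*(a) The posterior is far from every unimodal distribution:*
$$\liminf_{n\to\infty}\int_1^2\mathbb E_t\Big[\inf_{\mu\in\mathcal U}\|\eta(\cdot\mid\mathbf z)-\mu\|_{\rm TV}\Big]dt\ge1-\epsilon .$$

*(b) For a fixed multiple $\Delta$ of $n^{-1/2}$, all large $n$ and every $t\in[1,2]$,*
$$\|p_{t+\Delta/6}-p_t\|_{\rm TV}\ge1-\epsilon,\qquad\|p_{t+\Delta}-p_t\|_{\rm TV}\le\epsilon .$$

**Remark 1.** In a Gaussian shift experiment, total variation distance increases with the shift. Part (b) therefore rules out local asymptotic normality at rate $\sqrt n$ at *every* $t\in[1,2]$. Part (a) rules out any Laplace approximation. The model satisfies (A1) and (A2), so its credible intervals are nevertheless calibrated in the sense of Theorem 1.

At short times the classical picture holds for all models.

**Theorem 3.** *There is a constant $t_0>0$ such that, in design (I), if $t=t_n\le t_0$ and $nt\to\infty$, then*
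$$\Big\|\eta(\cdot\mid\mathbf z)-\mathrm N\Big(t-\frac{\ell'(t)}{\ell''(t)},\,-\frac1{\ell''(t)}\Big)\Big\|_{\rm TV}\to0$$
*in $\mathbb P_t$-probability. Here $\ell(s)=\log p_s(\mathbf z)$, and $\ell''(t)<0$ with probability tending to one.*

**Remark 2.** Our statements concern data generated by the model, whereas the tail bound of [1] holds for each sufficiently close pair. We do not know whether $\mathcal E$ can be removed without randomization. The model in Theorem 2 has a large alphabet and is not meant to be biologically realistic. It shows that bounded contexts, positive rates and translation invariance together do not imply asymptotic normality.

## 4 Proof of Theorem 1

### 4.1 Overview

Put $\sigma=\sqrt{\tau/n}$. Along one trajectory of the chain, define
$$U_t=\eta\big([0,t]\mid\mathbf z(t)\big),\qquad\Lambda_t(u)=\frac{p_{t+u\sigma}(\mathbf z(t))}{p_t(\mathbf z(t))}.$$
Since $t\le q_\alpha(\mathbf z(t))$ exactly when $U_t\le\alpha$, we must show that $U_t$ is nearly uniform. Bayes' rule gives this on average over any window much longer than the posterior. We then show that $U_t$ hardly moves during a window, unless a definite amount of information is lost in it. That can happen only a bounded number of times.

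We use the following concentration bound, proved in Section 6.1.

**Proposition 4.** *If $t\in[\tau,2\tau]$ and $1\le K\le c\sqrt{n\tau}$, then*
$$\mathbb E_t\,\eta\big(|T-t|>K\sigma\mid\mathbf z\big)\le CK^{-1/2}.$$

We also need two elementary estimates. By uniformization, $\mathbf z(t)$ is obtained from a Poisson variable of mean $2na\gamma_{\max}t$ through a Markov kernel that does not depend on $t$. Markov kernels decrease $\chi^2$-divergence, so
$$\chi^2(p_s\,\|\,p_t)\le e^{Cn(s-t)^2/t}-1,\qquad\mathbb E(\Lambda_t(u)-1)^2\le e^{Cu^2}-1. \tag{1}$$
For $0<\delta\le1/2$, Markov's inequality then gives
$$\mathbb P\Big(\int_0^{2\delta}\Lambda_t(u)\,du\le\delta\Big)\le\frac1\delta\int_0^{2\delta}\mathbb E|\Lambda_t(u)-1|\,du\le C\delta. \tag{2}$$

### 4.2 From concentration to coverage

*Proof (Theorem 1).* Let $K$ be a large constant depending on $\epsilon$. We may assume that $n\tau$ exceeds any constant depending on $\epsilon$, since otherwise $\mathcal E=[\tau,2\tau]$ is allowed. Divide $[\tau,2\tau]$ into windows of length $K^2\sigma$, and put the remainder in $\mathcal E$.

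*Step 1: average coverage in a window $I$.* Draw $T$ from the prior and $\mathbf z$ from $p_T$. Then $U=\eta([0,T]\mid\mathbf z)$ is uniform and independent of $\mathbf z$. With $w=\eta(I\mid\mathbf z)$,
$$\begin{aligned}\big|\mathbb P(U\le\alpha,T\in I)-\alpha\eta_0(I)\big|&=\big|\mathbb E[\mathbf 1_{U\le\alpha}(\mathbf 1_{T\in I}-w)]\big|\\&\le2\,\mathbb E[w(1-w)]=2\int_I\mathbb E_s\eta(I^c\mid\mathbf z)\,\eta_0(s)\,ds.\end{aligned}$$
Proposition 4 bounds $\mathbb E_s\eta(I^c\mid\mathbf z)$ by $CK^{-1/2}$, except within $K\sigma$ of the ends of $I$. These ends carry at most a fraction $C/K$ of $\eta_0(I)$. For large $K$, therefore,
$$\sup_\alpha\Big|\frac1{\eta_0(I)}\int_I\mathbb P(U_s\le\alpha)\,\eta_0(s)\,ds-\alpha\Big|\le\frac\epsilon3. \tag{3}$$

*Step 2: loss of information.* For $s<t$, the Chapman–Kolmogorov equation gives
$$\mathbb E[\Lambda_s(u)\mid\mathbf z(t)=\mathbf z']=\frac{\sum_{\mathbf z}p_{s+u\sigma}(\mathbf z)\,(e^{(t-s)\mathbf Q})_{\mathbf z,\mathbf z'}}{p_t(\mathbf z')}=\frac{p_{t+u\sigma}(\mathbf z')}{p_t(\mathbf z')}.$$
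So $\Lambda_t(u)$ is an orthogonal projection of $\Lambda_s(u)$. Setting $V(t)=\int_{-K}^K\mathbb E\Lambda_t(u)^2du$, we obtain
$$\mathbb E\int_{-K}^K(\Lambda_s-\Lambda_t)^2\,du=V(s)-V(t). \tag{4}$$
Thus $V$ is nonincreasing, and $0\le V\le2Ke^{CK^2}$ by (1).

*Step 3: stability of $U_t$.* Let $\tilde U_t=\int_{-K}^0\Lambda_t\big/\int_{-K}^K\Lambda_t$. Note that $\sigma\le\tau_*/\sqrt{n\tau}$. By Proposition 4 and the uniform continuity of $\log\eta_0$ on $[0,3\tau_*]$, we have $\mathbb E|U_t-\tilde U_t|\le\epsilon^2/27$ when $K$, and then $n\tau$, are large. Also,
$$|\tilde U_s-\tilde U_t|\le2\int_{-K}^K|\Lambda_s-\Lambda_t|\Big/\int_{-K}^K\Lambda_t .$$
By (2), (4) and the Cauchy–Schwarz inequality,
$$\mathbb E|\tilde U_s-\tilde U_t|\le C\delta+2\delta^{-1}\sqrt{2K|V(s)-V(t)|}.$$
Hence there is a constant $\rho>0$, depending on $\epsilon$, such that $|V(s)-V(t)|\le\rho$ implies $\mathbb E|U_s-U_t|\le\epsilon^2/9$.

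Put in $\mathcal E$ every window across which $V$ drops by more than $\rho$. There are at most $2Ke^{CK^2}/\rho$ of them. If $s,t$ lie in any other window, then $\mathbb P(|U_s-U_t|>\epsilon/3)\le\epsilon/3$, so
$$\mathbb P(U_s\le\alpha-\epsilon/3)-\epsilon/3\le\mathbb P(U_t\le\alpha)\le\mathbb P(U_s\le\alpha+\epsilon/3)+\epsilon/3 .$$
Average over $s$ and apply (3). ∎

## 5 Proof of Theorem 2

### 5.1 Overview

Suppose that small loops are deposited at random on a torus, and that we see only the resulting flow along each edge. The total signed area of the loops grows linearly with time. The flow determines this area only modulo the area of a closed surface wrapping around the torus, because adding all the loops of such a surface leaves the flow unchanged. The data then behave like a clock that shows the minutes but hides the hours.

We need to realize this mechanism by single-site substitutions, show that an added surface is statistically undetectable, and read the clock despite the errors that positive rates create.

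In this section, Sections 6.2–6.4 and the Appendix, constants are absolute unless subscripted. Constants $C_R$ may depend on both parameters $\lambda$ and $R$ introduced below.

### 5.2 The model

The parameters are $\kappa\ge1$, large integers $m$ and $R$, and a small $\theta>0$. For $M$ a power of $4$, put
$$L=mM^3,\qquad\mathbb T=\mathbb Z_L^2\times\mathbb Z_M^6,\qquad n=L^2M^6,\qquad\lambda=\frac{9m^2}\kappa,\qquad\Delta=\frac3{\lambda M^6}.$$
Then
$$n\Delta^2=\kappa/\lambda,\qquad L^2\Delta=\kappa/3,\qquad n/L^4=m^{-2}. \tag{5}$$

Each vertex of $\mathbb T$ is the base of $8$ edges and $28$ square faces, with their standard orientations. A face is *horizontal* if it spans the first two directions. A *1-chain* or *2-chain* is an integer-valued function on edges or faces, $\partial$ is the usual boundary operator, and a *cycle* is a chain with zero boundary. For an edge $e$ of a face $p$, let $\iota_{ep}=\pm1$ be its coefficient in $\partial p$.

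The sites are the vertices. The letter at $v$ consists of:

- a *rotor* in $\mathbb Z_3$ for each face based at $v$;
- a *counter* in $\mathbb Z_{2R+1}$ for each edge based at $v$;
- a *register* in $\mathbb Z_3$ for each pair $(e,p)$, where $e$ is based at $v$ and the face $p$ contains $e$.

So $\mathscr A$ is a finite abelian group. The ancestor is identically zero, and there are three kinds of move.

1. A horizontal rotor increases by one at rate $\lambda$ and decreases by one at rate $1/R$. Every other rotor makes each of these steps at rate $\lambda^2$.
2. For $d=\pm1$, register $(e,p)$ increases by $d$ while counter $e$ increases by $\iota_{ep}d$. The rate is $R$ if the move makes the register equal to the rotor of $p$, and $1/R$ otherwise.
3. At rate $\theta$, a uniformly random element of $\mathscr A$ is added to the letter at $v$. We call these moves *noise*.

Each move changes one site, at a rate depending only on that site and its nearest neighbours. Every substitution has rate at least $\theta/|\mathscr A|$. The rule does not depend on $M$.

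Let $X_p$ be the net number of steps of the first kind at $p$, and $X_{ep}$ the net number of the second kind at $(e,p)$. Put $Z_p=(X_p,(X_{ep})_{e\in p})\in\mathbb Z^5$. Apart from the added noise, the rotors, registers and counters are the residues of $X_p$, $X_{ep}$ and $\sum_p\iota_{ep}X_{ep}$. Writing $\mathbf 1=(1,1,1,1,1)$, we conclude that
$$\text{for every 2-cycle }\xi,\text{ the map }Z_p\mapsto Z_p+3\xi_p\mathbf 1\text{ leaves }\mathbf y\text{ unchanged.} \tag{6}$$

### 5.3 Reduction to two estimates

Here and in Sections 6.3–6.4, $\kappa$ is fixed. We write $o(1)$ for a quantity that vanishes, uniformly in $t\in[1,3]$, when we take upper limits in the order
$$M\to\infty,\qquad\theta\to0,\qquad R\to\infty,\qquad m\to\infty .$$
Such a quantity can be made small for all large $M$ by fixing first $m$, then $R$, and then $\theta$.

**Proposition 5.** $\|p_{t+\Delta}-p_t\|_{\rm TV}=o(1)$.

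**Proposition 6.** *Let $\Omega=6\pi(1-1/(\lambda R))/\Delta$. There are a complex statistic $\Phi(\mathbf y)$ of modulus one and a differentiable function $\zeta$, with $|\zeta|\le1$, such that*
$$\mathbb E_t|\Phi-\zeta(t)e^{i\Omega t}|^2\le C/\kappa+o(1),\qquad\Delta|\zeta'(t)|=o(1).$$

*Proof (Theorem 2).* Take $\delta$ small and $\kappa=\delta^{-3}$. Define
$$\mathcal G_{\mathbf y}=\{s\in[1,3]:|\Phi(\mathbf y)-\zeta(s)e^{i\Omega s}|\le\delta\}.$$
Proposition 6 gives
$$\mathbb P_t(t\notin\mathcal G_{\mathbf y})\le C\delta+o(1). \tag{7}$$
A time shift of $\Delta/6$ changes the sign of $\zeta(t)e^{i\Omega t}$, up to $o(1)$. So $t$ and $t+\Delta/6$ cannot both belong to $\mathcal G_{\mathbf y}$. Together with (5), (7) and Proposition 5, this proves (b).

For (a), suppose that $s,s'\in\mathcal G_{\mathbf y}$ and $|s-s'|\le\Delta$. Then $|\zeta(s)|\ge1-\delta$ and $|\zeta(s)-\zeta(s')|\le\delta$, so $|e^{i\Omega(s-s')}-1|\le6\delta$. Since $\Omega\Delta\ge2\pi$, the set $\mathcal G_{\mathbf y}$ occupies at most a fraction $C\delta$ of any interval of length $\Delta$.

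Let $\mu$ be unimodal with mode $s_0$, and put $A=\mathcal G_{\mathbf y}\setminus[s_0-\Delta,s_0+\Delta]$. Cut the line at the points $s_0+j\Delta$. On each piece not adjacent to $s_0$, the density of $\mu$ is at most its average over the next piece toward $s_0$. Summing gives $\mu(A)\le C\delta$.

Now let $g_{\mathbf y}$ be the posterior density under the uniform prior on $[1,2]$, and put $b_{\mathbf y}=\int|g_{\mathbf y}(s+\Delta)-g_{\mathbf y}(s)|\,ds$. Every interval of length $\Delta$ has posterior mass at most $b_{\mathbf y}$, because
$$\int_u^{u+\Delta}g_{\mathbf y}=\int_{-\infty}^u\big(g_{\mathbf y}(s+\Delta)-g_{\mathbf y}(s)\big)\,ds .$$
Comparing the masses of $A$ yields
$$\inf_{\mu\in\mathcal U}\|g_{\mathbf y}-\mu\|_{\rm TV}\ge g_{\mathbf y}(\mathcal G_{\mathbf y})-2b_{\mathbf y}-C\delta .$$
Take expectations under $\int_1^2\mathbb P_t\,dt$. By (7), $\mathbb Eg_{\mathbf y}(\mathcal G_{\mathbf y})\ge1-C\delta-o(1)$. By Proposition 5,
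$$\mathbb Eb_{\mathbf y}\le2\Delta+2\sup_{t\in[1,2]}\|p_{t+\Delta}-p_t\|_{\rm TV}=o(1).$$
This proves (a) for $g_{\mathbf y}$, once $\delta,m,R,\theta$ are suitably fixed.

Finally, $g_{\mathbf y}$ is $\eta(\cdot\mid\mathbf z)$ reweighted by $\mathbf 1_{[1,2]}/\eta_0$. This weight is bounded, and is positive and continuous at each $t\in(1,2)$. By Proposition 4, the total variation distance between the two posteriors tends to zero in $\mathbb P_t$-probability. Dominated convergence completes the proof. ∎

## 6 Supporting Details

### 6.1 Identifying $T$ from derivatives of the $p$-distance

We make no monotonicity assumption on the expected $p$-distance $\phi(t)=\mathbb E_t\hat p$. Instead we use its derivatives. The statistic $f_j=\mathbf Q^j\hat p$ has mean $\phi^{(j)}(t)$, and we show that finitely many of these means determine $t$. Put $\bar\tau=2\tau_*+1$.

**Lemma 1.** *There are constants $B,c_0,C_j$ with the following properties.*

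*(a) $\|f_j\|_\infty\le B^jj!$ and $\mathrm{Lip}(f_j)\le C_j/n$.*

*(b) For $s\le\bar\tau$, $\mathrm{Var}\,f_j(\mathbf z(s))\le C_j/n$, in either design or from any fixed initial pair. In either design, $\mathrm{Var}\,\hat p(\mathbf z(s))\le Cs/n$.*

*(c) For all $s>0$, $n\hat p(\mathbf z(s))$ stochastically dominates $\mathrm{Binomial}(n,c_0\min(s,1))$.*

*Proof.* These are standard estimates for particle systems (compare [14, Chapter I]).

(a) Write $\mathbf Q=\sum_v\mathbf Q_v$, with one term for each evolving coordinate. The function $\mathbf Q_vg$ vanishes unless $g$ depends on $v$. It depends on at most $k$ more coordinates than $g$, and its supremum norm is at most $2a\gamma_{\max}\|g\|_\infty$. Hence
$$\|\mathbf Q^j\mathbf 1_{x_i\ne y_i}\|_\infty\le(2a\gamma_{\max})^j\prod_{l=0}^{j-1}(2+lk)\le B^jj!.$$
This function depends only on sites within distance $j$ of $i$ in the context graph. Average over $i$.

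(b) Couple two copies of the chain so that they make identical moves as often as possible. A new disagreement requires a disagreement in the context, so by (A2) the expected number of disagreements grows at most exponentially. Thus $\mathrm{Lip}(e^{u\mathbf Q}g)\le e^{Cu}\mathrm{Lip}(g)$.

The martingale $e^{(s-u)\mathbf Q}g(\mathbf z(u))$ jumps at rate at most $Cn$, by at most $C\,\mathrm{Lip}(g)$. From a fixed initial pair, the variance of $g(\mathbf z(s))$ is therefore at most $Cns\,\mathrm{Lip}(g)^2$.

In design (II) we must add the variance of $e^{s\mathbf Q}f_j(\mathbf w,\mathbf w)$ for $\mathbf w\sim\nu$, which is at most $C_j/n$. When $j=0$, this function equals $\int_0^se^{u\mathbf Q}f_1(\mathbf w,\mathbf w)\,du$, so its variance is at most $Cs^2/n$.

(c) The indicator of $x_i\ne y_i$ turns on at rate at least $\gamma_{\min}$ and off at rate at most $2\gamma_{\max}$. These indicators can be coupled to dominate independent two-state chains with exactly those rates. ∎

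**Lemma 2.** *There are constants $J$ and $c_1$ such that $\mathbf f=(f_0,\dots,f_J)$ and $\boldsymbol\phi(t)=\mathbb E_t\mathbf f$ satisfy, for $s,t\in[0,\bar\tau]$,*
$$|\boldsymbol\phi(s)-\boldsymbol\phi(t)|\ge c_1|s-t|,$$
$$|e^{t\mathbf Q}\mathbf f(\mathbf z)-\boldsymbol\phi(t)|\ge c_1\quad\text{whenever }\hat p(\mathbf z)\ge c_0/2 .$$

*Proof.* Consider the smooth functions $\psi$ on $[0,\infty)$ such that
$$|\psi(0)|\ge c_0/(2\bar\tau),\qquad\|\psi^{(j)}\|_\infty\le(B+2)(2B)^jj!\quad(j\ge0).$$
They are real analytic. By the Arzelà–Ascoli theorem, they form a compact class for locally uniform convergence of all derivatives.

There must be $J,c_1$ such that $\max_{j\le J}|\psi^{(j)}(t)|\ge c_1$ for all such $\psi$ and all $t\le\bar\tau$. Otherwise, a limit of counterexamples would have all derivatives zero at one point. It would then vanish identically, contrary to the bound on $\psi(0)$.

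For the first assertion, take $\psi(u)=(\phi(u+h)-\phi(u))/h$ with $h=|s-t|$. For the second, take $\psi(u)=e^{u\mathbf Q}\hat p(\mathbf z)-\phi(u)$. Both belong to the class, by Lemma 1(a),(c) and $\phi(0)=0$. ∎

*Proof (Proposition 4).* We use the testing method of Schwartz [13]. We first find an event $A$ with
$$\mathbb P_t(A^c)\le C/K^2,\qquad\int_{|s-t|>K\sigma}\mathbb P_s(A)\,\eta_0(s)\,ds\le C\sigma/K+C/n. \tag{8}$$
The restriction on $K$ lets us assume that $K\sigma\le\min(\tau,1)/2$ and $1/n\le\sigma/K$.

*Small $\tau$.* Since $\phi'(0)\ge\gamma_{\min}$ and $|\phi''|\le2B^2$, we have $\phi'\ge\gamma_{\min}/2$ on a fixed interval $[0,s_1]$, with $s_1\le1$. Take
$$A=\{|\hat p-\phi(t)|\le\gamma_{\min}K\sigma/4\}.$$
On $A$ we have $\hat p\le C\tau$. Choose $C'\ge2$ with $c_0C'/2\ge C$, and suppose that $\tau\le s_1/C'$.

For $s\le C'\tau$, Lemma 1(b) bounds the variance of $\hat p$ by $C\sigma^2$. Chebyshev's inequality gives $\mathbb P_t(A^c)\le C/K^2$, and $\mathbb P_s(A)\le C\sigma^2/(s-t)^2$ when $|s-t|>K\sigma$. For $s>C'\tau$, Lemma 1(c) gives $\mathbb P_s(A)\le e^{-cn\min(s,1)}$. Integration proves (8).

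*All other $\tau$.* Now $\sigma$ is of order $n^{-1/2}$. Take
$$A=\{|\mathbf f-\boldsymbol\phi(t)|\le c_1K\sigma/2\}.$$
For $s\le t+1$, Lemmas 1(b) and 2 give the same Chebyshev bounds. For $s>t+1$, Lemma 1(c) gives $\hat p(\mathbf z(s-t))\ge c_0/2$, except with probability $e^{-cn}$. Condition on $\mathbf z(s-t)$ and run the chain for the remaining time $t$. The second part of Lemma 2 and Chebyshev's inequality give $\mathbb P_s(A)\le C/n$. Again (8) follows.

To finish, write the posterior tail as a ratio of integrals of $\eta_0(s)p_s/p_t$. By (2), the denominator is at least $c\sigma\delta$, except with probability $C\delta$. By (8), the numerator times $\mathbf 1_A$ has mean at most $C\sigma/K$. The expected tail is thus at most
$$C/K^2+C\delta+C/(K\delta).$$
Take $\delta=K^{-1/2}/2$. ∎

### 6.2 Unpredictable surfaces

We return to the torus of Section 5. The next lemma gives a random surface that seldom meets any prescribed one.

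**Lemma 3.** *There is a random function $h:\mathbb Z_L^2\to\mathbb Z^6$, each coordinate of which changes by at most $2$ between neighbours, with the following property. Let $B_v\subset\mathbb Z_M^6$ be sets of size at most $b$, and let $O$ count the points $v$ with $h(v)\bmod M\in B_v$. For $0\le x\le1/(2C_0b)$,*
$$\mathbb E(1+x)^O\le\exp\{\mu bx(1+C_0bx)\},\qquad\mu=m^2(1+4M^{-1/2})^6 .$$

*Proof.* Let $4^{l_*}=M^3$. For each $0\le l\le l_*$, place independent uniform vectors from $[0,2^l]^6$ at the points of the grid of spacing $4^l$ in $\mathbb Z_L^2$. Let $H_l$ be their bilinear interpolation, and put $h=\lfloor\sum_lH_l\rfloor$, coordinatewise. Between neighbours, each coordinate of $H_l$ changes by at most $2^{-l}$. This proves the first assertion.

Let $v$ be at $\ell^\infty$-distance $d\ge2$ from $\{v_1,\dots,v_j\}$, with $d=\infty$ if $j=0$. Choose the largest $l\le l_*$ with $2\cdot4^l\le d$. A level-$l$ grid point nearest to $v$ has interpolation weight at least $1/4$ at $v$, and weight zero at $v_1,\dots,v_j$.

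Given all the other random vectors, the sum defining $h(v)$ is uniform on a cube of side at least $2^l/4$. So, given $h(v_1),\dots,h(v_j)$, each value of $h(v)\bmod M$ has probability at most
$$(M^{-1}+4\cdot2^{-l})^6 .$$
This equals $\mu/L^2$ if $d\ge2M^3$. Otherwise it is at most $C(d^{-3}+M^{-6})$, a bound that also covers $d=1$.

Summing over $v\notin\{v_1,\dots,v_j\}$, the conditional expected number of further hits is at most
$$b\Big(\mu+Cj\sum_{d\le2M^3}d\,(d^{-3}+M^{-6})\Big)\le b(\mu+C_0j).$$
Expanding in factorial moments,
$$\mathbb E(1+x)^O\le\sum_{r\ge0}\frac{(bx)^r}{r!}\prod_{j=0}^{r-1}(\mu+C_0j)=(1-C_0bx)^{-\mu/C_0}.$$
Finally, use $-\log(1-y)\le y+y^2$ for $0\le y\le1/2$. ∎

We turn $h$ into a 2-cycle $\xi$. In $\mathbb Z_L^2\times\mathbb Z^6$, take the horizontal face based at $(v,h(v))$ for each $v$. Across each edge $e$ of $\mathbb Z_L^2$, join the two adjacent faces by the oriented strip $e\times\pi_e$, where $\pi_e$ is a shortest path between their heights. The remaining boundary consists of one loop of length at most $48$ over each vertex of $\mathbb Z_L^2$. Fill each loop inside its copy of $\mathbb Z^6$ by a bounded number of nearby faces, and project to $\mathbb T$.

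The cycle $\xi$ has coefficient $1$ on the $L^2$ horizontal faces chosen, and $0$ on all other horizontal faces. All its coefficients are bounded in absolute value by a constant $j_0$. Its support lies within a bounded distance of the graph of $h$.

### 6.3 Proof of Proposition 5

Rescale time to $[0,1]$, so that the parameter $t$ multiplies all rates. Let $\mathcal N$ be the marked Poisson process of noise. Let $N_p$ count the noise events at the corners of $p$, and call $p$ *clean* if $N_p=0$.

Given $\mathcal N$, the vectors $Z_p$ are independent, because their rates involve disjoint sets of rotors and registers. Let $\rho_{p,t}$ be the conditional law of $Z_p$. It has full support in $\mathbb Z^5$. In $L^2(\rho_{p,t})$ define the mean-zero functions
$$S_p=\partial_t\log\rho_{p,t},\qquad F_p=\frac{\rho_{p,t+\Delta}}{\rho_{p,t}}-1,\qquad G_{p,j}=\frac{\rho_{p,t}(\,\cdot-3j\mathbf 1)}{\rho_{p,t}}-1\quad(|j|\le j_0).$$
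The following lemma concerns a single face. Its proof is in the Appendix.

**Lemma 4.** *The following hold uniformly in $t\in[1,3]$.*

*(a) For every face and noise realization, $\|S_p\|\le C_R$, $\|F_p\|\le C_R\Delta$ and $\|G_{p,j}\|\le C_R(1+N_p)^{15j_0}$. Moreover, $\|F_p/\Delta-S_p\|\to0$ as $\Delta\to0$.*

*(b) For a clean horizontal face, as $R\to\infty$,*
$$\|S_p\|^2\to\frac\lambda t,\qquad\langle S_p,G_{p,1}\rangle\to\frac3t,\qquad\|G_{p,1}\|^2\to\frac9{\lambda t}+\frac{18}{(\lambda t)^2}+\frac6{(\lambda t)^3}.$$

*(c) For any other clean face, $\limsup_{R\to\infty}\|S_p\|\le1$ and $\limsup_{R\to\infty}\|G_{p,j}\|\le C/\lambda$.*

*Proof (Proposition 5).* With respect to the law of $(\mathcal N,(Z_p))$ at time $t$, consider the densities
$$\Gamma_1=\prod_p(1+F_p),\qquad\Gamma_2=\mathbb E_\xi\prod_p(1+G_{p,\xi_p}).$$
The second corresponds to adding $3\xi_p\mathbf 1$ to each $Z_p$, for an independent random surface $\xi$. By (6), it gives the data the law $p_t$.

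The first gives the data the law $p_{t+\Delta}$, except that the noise has intensity $\theta t$ instead of $\theta(t+\Delta)$. The $\chi^2$-divergence between these noise laws is $e^{\theta n\Delta^2/t}-1=o(1)$.

It therefore suffices to prove $\mathbb E(\Gamma_1-\Gamma_2)^2=o(1)$. We bound the three terms of the square separately.

*The term $\mathbb E\Gamma_1^2$.* This equals $\mathbb E\prod_p(1+\|F_p\|^2)$. By Lemma 4 and (5), the clean faces contribute at most $e^{\kappa/t+o(1)}$. The other faces contribute at most $\exp(C_R\Delta^2|\mathcal N|)$. Since $|\mathcal N|$ is Poisson with mean $\theta tn$, this factor has mean $1+o(1)$. Hence
$$\mathbb E\Gamma_1^2\le e^{\kappa/t}+o(1).$$

*The term $\mathbb E\Gamma_1\Gamma_2$.* This equals $\mathbb E\prod_p(1+\langle F_p,G_{p,\xi_p}\rangle)$. The factors are positive, and at most $CL^2$ of them differ from one.

By Lemma 4(a), the absolute values of the inner products at faces that are not clean have expected sum at most $C_R\theta L^2\Delta=o(1)$. The squares of all the inner products have expected sum at most $C_RL^2\Delta^2=o(1)$.

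Clean nonhorizontal faces contribute at most $CL^2\Delta/\lambda=o(1)$ in absolute value to the sum of the inner products. Clean horizontal faces contribute $3L^2\Delta/t=\kappa/t$, up to an error that vanishes in probability. So the product tends to $e^{\kappa/t}$ in probability, and by positivity
$$\mathbb E\Gamma_1\Gamma_2\ge e^{\kappa/t}-o(1).$$

*The term $\mathbb E\Gamma_2^2$.* Let $(h',\xi')$ be an independent copy of $(h,\xi)$. Then
$$\mathbb E\Gamma_2^2=\mathbb E\prod_p\big(1+\langle G_{p,\xi_p},G_{p,\xi'_p}\rangle\big).$$
Let $O$ count the points where $h\equiv h'\pmod M$. Let $O^*$ count those where $h$ and $h'$ are within a suitable constant distance in $\mathbb Z_M^6$. The two surfaces share exactly $O$ horizontal faces, and at most $CO^*$ faces in all.

For large $R$, a shared horizontal face contributes at most $e^{x_1}C_R^{N_p}$, where $x_1=9/(\lambda t)+C\lambda^{-2}$. Any other shared face contributes at most $e^{C\lambda^{-2}}C_R^{N_p}$. Averaging the factors $C_R^{N_p}$ over the Poisson noise costs at most $\exp(C_R'\theta O^*)$. For small $\theta$ we obtain
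$$\mathbb E\Gamma_2^2\le\mathbb E\exp(x_1O+C\lambda^{-2}O^*).$$
Apply Hölder's inequality, with exponent $\sqrt\lambda$ on the factor containing $O^*$. Then apply Lemma 3 to each factor, conditionally on $h'$. Since $m^2=\kappa\lambda/9$, the result is
$$\mathbb E\Gamma_2^2\le\exp\{m^2x_1(1+o(1))+Cm^2\lambda^{-2}\}=e^{\kappa/t}+o(1).$$

The three bounds give $\mathbb E(\Gamma_1-\Gamma_2)^2=o(1)$. ∎

### 6.4 Proof of Proposition 6

*The area of a flow.* Every 2-cycle on $\mathbb Z_L^2$ is constant. Therefore
$$\partial X\mapsto\exp\Big(2\pi iL^{-2}\sum_pX_p\Big)$$
is a well-defined character on the group of boundaries in $\mathbb Z_L^2$. Extend it to a character on all 1-chains, which is possible because the circle group is divisible. Composing with the projection from $\mathbb T$ gives a character $\Psi$ on the 1-chains of $\mathbb T$. It satisfies
$$\Psi(\partial X)=\exp\Big(2\pi iL^{-2}\sum_{p\text{ horizontal}}X_p\Big),\qquad|\Psi(\beta)-1|\le2\pi|\beta|_1^2/L^2 \tag{9}$$
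for every 2-chain $X$ and every 1-cycle $\beta$. The inequality is trivial if $|\beta|_1\ge L$. Otherwise the projection of $\beta$ is a sum of contractible loops of total area at most $|\beta|_1^2$.

*Decoding.* Let $Y$ be the 1-chain of observed counters, represented in $\{-R,\dots,R\}$. Define the error chain $D=Y-\partial X$. Its boundary $\partial D=\partial Y$ is observed. Let $\hat D$ minimize the $\ell^1$-norm among 1-chains with this boundary, with ties broken lexicographically. Set
$$\Phi=\Psi(Y-\hat D)=\Psi(\partial X)\,W,\qquad W=\Psi(D-\hat D),\qquad\zeta(t)=\mathbb E_tW .$$
The horizontal sum in (9) has mean $(\lambda-1/R)tn$ and variance $(\lambda+1/R)tn$. By (5),
$$\mathbb E_t|\Psi(\partial X)-e^{i\Omega t}|^2\le C\lambda/m^2=9C/\kappa .$$
The first assertion of the proposition will follow from
$$\mathbb E_t|W-\zeta(t)|^2=o(1). \tag{10}$$

*Errors are sparse.* For every fixed $b>0$,
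$$\mathbb Ee^{b|D_e|}=1+o(1). \tag{11}$$
Indeed, suppose that all faces containing $e$ are clean. Then $|D_e|$ is at most the number of moves at those faces. The Appendix shows that this number has exponential moments of every order, bounded uniformly in $R$, and that $Z_p=X_p\mathbf 1$ with probability tending to one. In particular, the counter does not overflow and $D_e=0$, with probability tending to one. The remaining case has probability $O(\theta)$. In it, $|D_e|\le R+|(\partial X)_e|$, and $X$ is independent of the noise. This proves (11).

*Proof of (10).* Construct the process from independent variables $\omega_v$, consisting of the noise at $v$ and the marked Poisson clocks driving $Z_p$ for the faces based at $v$. The Efron–Stein inequality [20] bounds the left side of (10) by $\frac12\sum_v\mathbb E|W-W^{(v)}|^2$, where $W^{(v)}$ is obtained by resampling $\omega_v$.

Fix $v$, and let $D',\hat D'$ be the resampled chains. The chain $D-D'$ is supported on the set $\mathcal B$ of edges of the faces having $v$ as a corner. Form the union of $\mathcal B$ and the supports of $D,D',\hat D,\hat D'$. Let $\mathcal C$ be its connected component containing $\mathcal B$, and put $w=\sum_{e\in\mathcal C}(|D_e|+|D'_e|)$.

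Different components share no vertex. So on each component $\hat D$ has the same boundary as $D$, and by minimality no larger norm. The same holds for $\hat D'$ and $D'$. On components other than $\mathcal C$ we have $D=D'$, and minimality with the tie-breaking rule gives $\hat D=\hat D'$. Hence the cycle $\beta=(D-\hat D)-(D'-\hat D')$ satisfies
$$|\beta|_1\le2w,\qquad\text{and also}\qquad|\mathcal C|\le|\mathcal B|+2w .$$

There are at most $C^l$ connected sets of at most $l$ edges that contain $\mathcal B$. The variables $D_e$ split into a bounded number of classes, each consisting of independent variables. By Hölder's inequality and (11), any fixed set of at most $l$ edges satisfies
$$\mathbb E\exp\Big(b\sum_e(|D_e|+|D'_e|)\Big)\le2^l .$$
A union bound gives $\mathbb P(w=j)\le(2C)^{|\mathcal B|+2j}e^{-bj}$. Taking $b$ to be a large absolute constant yields $\mathbb Ew^8\le C$.

Now $\beta=0$ unless $D\ne D'$, an event of probability $o(1)$. By Cauchy–Schwarz, $\mathbb E|\beta|_1^4=o(1)$. Since $|W-W^{(v)}|=|\Psi(\beta)-1|$, equations (9) and (5) bound the Efron–Stein sum by $CnL^{-4}\,\mathbb E|\beta|_1^4=o(1)$. This proves (10).

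*The derivative of $\zeta$.* The variable $W$ is a function of $(\mathcal N,(Z_p))$ that does not involve $t$. By Lemma 4 and (5), the Fisher information in $(\mathcal N,(Z_p))$ is
$$\theta n/t+\sum_p\mathbb E\|S_p\|^2=(\kappa/t+o(1))\,\Delta^{-2}.$$
Since $\zeta'(t)$ is the covariance of $W$ with the corresponding score, Cauchy–Schwarz and (10) give $\Delta|\zeta'(t)|=o(1)$. ∎

### 6.5 Proof of Theorem 3

We return to a general model. The main step is a replica exchange argument, in the spirit of disagreement percolation [19].

**Lemma 5.** *In design (I), $\mathbb E_s|\ell'''(s)|\le Cn/s^2$ for all $0<s\le c$.*

*Proof.* Rescale time to $[0,1]$. The density of a path depends on $s$ through $s^Ne^{-sA}$, where $N$ is the number of jumps and $A$ is the integrated total rate. With $S=N/s-A$,
$$\ell'''(s)=2s^{-3}\mathbb E[N\mid\mathbf y]-3s^{-2}\mathrm{Cov}(S,N\mid\mathbf y)+\mathbb E\big[(S-\mathbb E[S\mid\mathbf y])^3\mid\mathbf y\big].$$
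Draw $\mathbf y$ under $\mathbb P_s$, and then three conditionally independent paths from $\mathbf x$ to $\mathbf y$. The covariance and the third moment above equal
$$\tfrac12\mathbb E[(S_1-S_2)(N_1-N_2)\mid\mathbf y]\qquad\text{and}\qquad\tfrac16\mathbb E[(2S_1-S_2-S_3)^3\mid\mathbf y].$$

Let $\mathcal S$ be the set of sites that jump in at least one of the three paths. Divide it into clusters by linking sites at distance at most two in the context graph. The path density is a product of one factor for each site and its context, and each factor meets at most one cluster. Given $(\mathbf y,\mathcal S)$, the clusters are therefore independent, and within each cluster the three paths are exchangeable.

Consequently, each of $S_1-S_2$, $N_1-N_2$ and $2S_1-S_2-S_3$ is conditionally a sum of independent centred cluster terms. All cross terms in the two expectations vanish. If $N_{\mathcal C}\ge|\mathcal C|$ counts the jumps of all three paths in a cluster $\mathcal C$, it follows that
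$$\mathbb E_s|\ell'''(s)|\le Cs^{-3}\,\mathbb E\sum_{\mathcal C}N_{\mathcal C}^3 .$$

Unconditionally, each path has the law of the original chain. Its jump counts are dominated by independent Poisson variables of mean $a\gamma_{\max}s$. For a fixed set $\mathcal C$ of $l$ sites, this gives
$$\mathbb EN_{\mathcal C}^6\le Cl^6s,\qquad\mathbb P(\mathcal C\subset\mathcal S)\le3\cdot2^l(Cs)^{\lceil l/3\rceil},$$
since one of the paths must jump at a third of the sites. There are at most $nC^l$ linked sets of size $l$. By Cauchy–Schwarz, for small $s$,
$$\mathbb E\sum_{\mathcal C}N_{\mathcal C}^3\le n\sum_{l\ge1}C^ls^{(1+\lceil l/3\rceil)/2}\le Cns.\qquad∎$$

*Proof (Theorem 3).* Take $\tau=t$, choose $t_0$ so that Lemma 5 holds up to $2t_0$, and fix $K$. By (1), $\mathbb E_s\ell'(s)^2\le Cn/s$. A change of measure using (1) and Cauchy–Schwarz shows that $\sigma\,\mathbb E_t|\ell'(s)|$ is bounded for $|s-t|\le K\sigma$. Hence
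$$\sup_{|u|\le K}|\log\Lambda_t(u)|=O_{\mathbb P}(1).$$
By Lemma 5,
$$\mathbb E_t\int_{-K}^K\Lambda_t(u)\,\sigma^3|\ell'''(t+u\sigma)|\,du\le\frac{CK}{\sqrt{nt}}\to0 .$$
The preceding bound lets us drop the factor $\Lambda_t(u)$, in probability. Taylor's theorem then gives, uniformly on $[-K,K]$,
$$\log\Lambda_t(u)=b_1u-b_2u^2/2+o_{\mathbb P}(1),\qquad b_1=\sigma\ell'(t),\quad b_2=-\sigma^2\ell''(t).$$

Taking $u=\pm1$ shows that $(b_1,b_2)$ is tight. In every subsequential limit, $b_2>0$ almost surely. Otherwise $e^{b_1u-b_2u^2/2}$ would be nonintegrable with positive probability, and posterior mass would escape from every bounded range of $u$, contrary to Proposition 4.

The posterior of $(T-t)/\sigma$ and the law $\mathrm N(b_1/b_2,1/b_2)$ are thus both tight in probability. On each $[-K,K]$, their densities are proportional up to a factor $1+o_{\mathbb P}(1)$. Letting $K\to\infty$ proves the theorem. ∎

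## Data Availability

No data were used.

## Appendix A Proof of Lemma 4

*Part (a).* Uniformize the moves of $Z_p$ by a Poisson process on $[0,1]$ of intensity $C_Rt$. Given its points and the noise, the law of the moves does not depend on $t$. Thus $S_p$ and $F_p$ are conditional expectations of the corresponding functions of a Poisson count. This proves the assertions about them.

For $G_{p,j}$, the noise events at the corners of $p$ divide $[0,1]$ into intervals, one of which, $I$, has length at least $(1+N_p)^{-1}$. Describe a trajectory by its words of moves, including null moves, in these intervals. At the start of the word in $I$, insert a fixed word of $w=15|j|$ moves with sum $3j\mathbf 1$.

The insertion is injective. It restores all residues modulo $3$, so it does not change the probabilities of later moves. If the new word has length $N$, the probability of the trajectory is multiplied by at least $C_R^{-1}(|I|/N)^w$. Hence
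$$1+G_{p,j}\le C_R(1+N_p)^w\,\mathbb E[N^w\mid Z_p,\mathcal N],$$
where $N$ is the Poisson count in $I$. The bound on $\|G_{p,j}\|$ follows.

*Bounds uniform in $R$.* Let $p$ be clean and $R\ge\lambda^2\ge1$. Call the moves of rate $R$ *fast*, and all others *slow*. Each fast move corrects a mismatched register, and each slow move creates at most four mismatches. So the number $N$ of actual moves is at most five times the number of slow moves. The latter is dominated by a Poisson variable of mean $3(2\lambda^2+8)$. Thus all exponential moments of $N$ are bounded uniformly in $R$.

The path density depends on $t$ through $t^Ne^{-tA}$, where $A$ is the integrated total rate. The variable $tA$ is at most the sum of the first $N+1$ terms of an i.i.d. standard exponential sequence, namely the holding times multiplied by their rates. By Cauchy–Schwarz, its moments are also bounded uniformly in $R$. Since $S_p=\mathbb E[N/t-A\mid Z_p]$, differentiation gives
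$$\|S_p\|_{L^4}\le C_\lambda,\qquad\sum_z|\partial_t^2\rho_{p,t}(z)|\le C_\lambda. \tag{12}$$

To bound $G_{p,j}$, return to unscaled time. Take $j=1$ if $p$ is horizontal. For a word $\mathbf w$ of $l$ actual moves, let $g_{\mathbf w}(s)$ be the probability that exactly these moves occur by time $s$. The form of the path density shows that $g_{\mathbf w}(s)/s^l$ is decreasing. Hence
$$g_{\mathbf w}(s)\ge e^{-1}g_{\mathbf w}(t)\qquad\text{for }t-t/(l+2)\le s\le t .$$
Let $\mathbf w_0$ consist of $3|j|$ rounds, each a rotor step in the direction of $j$ followed by the four fast moves in a fixed order. Each of its $w$ moves has rate at least one and jump probability at least $c$. So the trajectory begins with $\mathbf w_0$, completed by time $t/(l+2)$, with probability at least $c(l+2)^{-w}$. By the strong Markov property,
$$g_{\mathbf w_0\mathbf w}(t)\ge c(l+2)^{-w}g_{\mathbf w}(t).$$
Summing over words with a given endpoint gives $1+G_{p,j}\le C\,\mathbb E[(N+2)^w\mid Z_p]$. Therefore
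$$\|G_{p,j}\|_{L^4}\le C_\lambda. \tag{13}$$

*The limit $R\to\infty$.* With probability tending to one, no move of rate $1/R$ occurs, and each rotor step is copied by all four registers before the next step and before time $t$. So $Z_p$ converges in total variation to $X\mathbf 1$, uniformly in $t\in[1,3]$. For a horizontal face, $X$ is Poisson with mean $\lambda t$. For any other face, $X=X^+-X^-$, with $X^\pm$ independent Poisson variables of mean $\lambda^2t$.

By the second bound in (12), the derivatives $\partial_t\rho_{p,t}(z)$ also converge uniformly in $t$. Thus $S_p$ and $G_{p,j}$ converge, at each point of the limiting support, to the corresponding functions $S,G_j$ for $X$. The $L^4$ bounds (12) and (13) give convergence of their inner products.

*Part (b).* For $X$ Poisson with mean $\mu=\lambda t$,
$$S=\frac{X-\mu}t,\qquad1+G_1=\frac{X(X-1)(X-2)}{\mu^3}.$$
The three stated values follow from the factorial moments of $X$.

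*Part (c).* Put $\mu=\lambda^2t$. The forward equation for $X=X^+-X^-$ gives
$$S=-\lambda^2\,\mathbb E\big[(X^+/\mu-1)(X^-/\mu-1)\,\big|\,X\big],$$
so $\|S\|\le\lambda^2/\mu\le1$. For $j>0$, the function $1+G_j$ is the conditional expectation given $X$ of
$$X^+(X^+-1)\cdots(X^+-3j+1)/\mu^{3j}.$$
This variable has mean one and variance at most $C/\mu$, so $\|G_j\|\le C/\lambda$. The case $j<0$ is symmetric. ∎
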